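# Approximability of Smooth Clustering as a Function of the Number of Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the expression values of $n$ genes under $d$ conditions, the Smooth Clustering problem asks for a largest set of genes that all stay within $\varepsilon$ of their average under every condition. Tan, Chua, Zhang and Zhu showed that for $d=1$ the best constant approximation ratio is $1/2$ unless $\mathrm{NP}=\mathrm{P}$. We extend and sharpen their theorem. Below, $\delta>0$ is any constant. (1) Ratio $2^{-d}$ is attainable in polynomial time when $d=O(\log n/\log\log n)$, and ratio $(2+\delta)^{-d}$ is attainable in polynomial time for all $d$. (2) Ratio $(1+\delta)\max\{2^{-d},2/n\}$ is NP-hard to attain, for every efficiently computable, polynomially bounded $d=d(n)$. With $\log_2 n-1$ conditions, or with entries $\pm1$ and polynomially many conditions, it is NP-hard to find a cluster of more than two genes even if one of at least $n-n^\delta$ genes exists. (3) For fixed $d$ and optimum $k$, a cluster of size at least $\min\{k,k/2^d+g\}$ can be found in polynomial time for every constant $g$. This is impossible for $g=k^\delta$ unless $\mathrm{NP}=\mathrm{P}$, and for every computable, non-decreasing, unbounded $g(k)$ unless $\mathrm{W}[1]=\mathrm{FPT}$.

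**Key Words.** Microarray data analysis, Smooth clustering, Approximation, NP-hardness, Parameterized complexity.

## 1. Introduction

A microarray experiment produces a matrix with a row for each gene and a column for each condition. A basic task is to extract a large group of genes that behave alike. Zhang and Zhu [13] proposed judging a group by its smooth score, which is the largest deviation of a member from the group average under any condition. The Smooth Clustering problem asks for a largest group whose score is at most a given threshold. Since the average moves when genes are added or removed, a subset of a smooth cluster need not be smooth.

In [11] Tan, Chua, Zhang and Zhu settled the constant-ratio approximability of the one-condition case, called the Smooth Subset problem. They gave a $\frac12$-approximation algorithm and proved that ratio $\frac12+\delta$ is NP-hard to attain, improving a bound from [12]. In this paper we show that the threshold is $2^{-d}$ for every fixed number $d$ of conditions, and more generally for $d=O(\log n/\log\log n)$, where $n$ is the number of genes. The halving argument of [11] extends directly to ratio $2^{-d}$ in time $n^{O(d)}$. Our algorithm attains that ratio in time $(60d)^d$ times a polynomial. A simpler version attains ratio $(2+\delta)^{-d}$ in polynomial time for all $d$.

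For an unrestricted number of conditions, a ratio-preserving reduction from INDEPENDENT SET is given in [11] (see also [12]). By the results of Håstad [7] and Zuckerman [14], it makes ratio $n^{\delta-1}$ NP-hard. That reduction cannot reach the trivial ratio $2/n$, because INDEPENDENT SET can be approximated with ratio $\Omega(\log^2 n/n)$ [3]. Here we prove that $2/n$ cannot be improved by any constant factor unless $\mathrm{NP}=\mathrm{P}$. This holds with $\log_2 n-1$ conditions, and also for two-valued matrices with polynomially many conditions.

We also ask how far the guarantee can be exceeded additively, in the spirit of the above-guarantee problems of Mahajan and Raman [10]. For fixed $d$, any additive constant can be gained, up to the optimum itself. A gain that is a positive power of the optimum is NP-hard, and a gain given by any computable, non-decreasing, unbounded function is W[1]-hard. These statements strengthen both the algorithmic and the hardness result of [11] already for $d=1$.

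Our main reduction borrows an idea from [11]: values placed near the two ends of an interval of length $2\varepsilon$ pin down the average, which can then encode a number problem. We combine this idea with sign vectors and with geometrically growing weights, a familiar device in knapsack reductions.

Related Euclidean problems have been studied elsewhere. If the sum of squared distances to the centroid is bounded, there is a $\frac12$-approximation algorithm [2] and even an approximation scheme [9]. If the diameter is bounded, hardness of approximation in logarithmic dimension is known [1]. Background on NP-hardness and W[1]-hardness can be found in [6] and [5], respectively.

## 2. The Smooth Clustering Problem

**2.1. Definitions.** Let $A=(a_{ij})$ be a rational $n\times d$ matrix, where $n\ge2$ and $d\ge1$. Numbers are written in binary. We regard gene $i$ as the point $(a_{i1},\dots,a_{id})$; different genes may give the same point. A non-empty set $I$ of genes is *smooth in column $j$* if

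$$\Bigl|a_{ij}-\frac1{|I|}\sum_{l\in I}a_{lj}\Bigr|\le\varepsilon\qquad\text{for every } i\in I .$$

It is *smooth* if it is smooth in every column.

**Smooth Clustering Problem** [13]

*Instance:* An $n\times d$ matrix $A$ and a rational number $\varepsilon>0$.

*Question:* Find a smooth set of genes of maximum size.

In [11] and [13] the instance also specifies a subset of the conditions; we simply discard the other columns. We write $k=k(A,\varepsilon)$ for the optimum. An algorithm has *ratio* $\rho$ if it always returns a smooth set of size at least $\rho k$. Adding a constant to a column does not affect smoothness, so our hardness results also hold for non-negative entries.

**2.2. Elementary Observations.** All boxes and cubes below are closed and axis-parallel. We use three observations.

(a) If the values of $I$ in column $j$ lie in an interval of length $\varepsilon$, then every non-empty subset of $I$ is smooth in column $j$.

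(b) A smooth set lies in a cube of side $2\varepsilon$. Hence $k\le K$, where $K$ denotes the largest number of genes in a cube of side $2\varepsilon$.

(c) Any two genes of a smooth set form a smooth set, by (b). Testing all pairs therefore gives a smooth set of size $\min\{k,2\}$, and so ratio $2/n$.

## 3. Approximation Results

In this section we scale the matrix so that $\varepsilon=1$. The symbol $\mathrm{poly}$ stands for a polynomial in the input length whose degree is an absolute constant.

**3.1. Trimming.** A set lying in a box only slightly larger than a unit cube can be made smooth at little cost. Suppose that $S$ lies in a box whose $j$th side is an interval of length $1+\eta_j$, where $0\le\eta_j\le\eta<1$.

If $S$ is not smooth in column $j$, then some value in that column is at distance more than 1 from the mean $\mu$. Let $e$ be the endpoint of the $j$th side for which $\mu$ lies between $e$ and that value. Then $|\mu-e|<\eta_j$. A *step anchored at $e$* deletes from $S$ every gene whose value in column $j$ is at distance more than 1 from $e$. To *trim* $S$ is to perform such steps until the remaining set is smooth. Trimming the empty set does nothing.

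**LEMMA 3.1.** *Trimming performs at most one step in each column. If a step in column $j$, anchored at $e$, is applied to a current set $S$, then*

(i) *fewer than $\eta|S|$ genes are deleted, and*

(ii) *more than $|S|/2$ genes $i\in S$ satisfy $|a_{ij}-e|<2\eta_j$.*

*In particular, trimming retains at least a fraction $(1-\eta)^d$ of the genes.*

PROOF. After a step in column $j$, the remaining values in that column lie in an interval of length 1. By observation (a), the column never needs another step. The numbers $|a_{ij}-e|$, $i\in S$, have mean $|\mu-e|<\eta_j$. Markov's inequality, with thresholds 1 and $2\eta_j$, gives (i) and (ii). □

For a box $R=\prod_j[l_j,h_j]$, put $c_j=(l_j+h_j)/2$ and $\eta_j=(h_j-l_j)/2$, and let

$$Q=\{i \mid l_j-1\le a_{ij}\le h_j+1\text{ for all } j\}.$$

We partition $Q$ into $2^d$ *parts* $Q_\sigma$, $\sigma\in\{+,-\}^d$. A gene $i\in Q$ belongs to $Q_\sigma$ if $a_{ij}\ge c_j$ holds exactly for those $j$ with $\sigma_j=+$. Thus $Q_\sigma$ lies in the box whose $j$th side is $[c_j,h_j+1]$ if $\sigma_j=+$ and $[l_j-1,c_j]$ otherwise. This side has length $1+\eta_j$, and we always trim $Q_\sigma$ with respect to this box.

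Let $M\ge2$ be an integer and $\eta=1/M$. For each gene, divide the cube of side 2 centered at that gene into $M^d$ cubes of side $2\eta$. We call the resulting $nM^d$ cubes *cells*.

For the analysis, fix a set $O$ of $K$ genes in a cube of side 2, and let $\gamma$ be the center of that cube. Some cell contains $\gamma$, because $\gamma$ is within $L_\infty$-distance 1 of a gene. Moreover, $O\subseteq Q$ for every box $R$ that contains $\gamma$.

**THEOREM 3.1.** *For every integer $M\ge2$, a smooth set of size at least $(1-1/M)^dk/2^d$ can be found in time $(2M)^d\,\mathrm{poly}$, where $M$ is counted as part of the input. For every fixed $\delta>0$, there is a polynomial-time algorithm with ratio $(2+\delta)^{-d}$ for all $d$.*

PROOF. Trim every part of every cell and return the largest set obtained. For a cell containing $\gamma$, some part has at least $K/2^d\ge k/2^d$ genes. Lemma 3.1 gives the first statement.

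For the second, fix $M$ with $2/(1-1/M)\le2+\delta$. If $2^d\ge n$, a single gene is a good enough solution. Otherwise $(2M)^d\le n^{\log_2(2M)}$. □

**3.2. The Ratio $2^{-d}$.** We now remove the loss caused by trimming. Deletions will be paid for either by genes of $Q$ outside $O$ or by parts that are much smaller than average.

**THEOREM 3.2.** *A smooth set of size at least $k/2^d$ can be found in time $(60d)^d\,\mathrm{poly}$. This time is polynomial when $d=O(\log n/\log\log n)$.*

PROOF. Let $M=30d$ and $\eta=1/M$. The algorithm tries every cell $R$ and every value in $\{1,\dots,n\}$ for $K$. Each trial has two phases.

The first phase shrinks $R$ by rules that resemble the high-degree rule for vertex cover [4]. Let $t=|Q|-K$.

- If more than $t$ genes of $Q$ have $a_{ij}>l_j+1$, replace $l_j$ by $v-1$, where $v$ is the $(t+1)$st largest value of $Q$ in column $j$.
- If more than $t$ genes of $Q$ have $a_{ij}<h_j-1$, replace $h_j$ by $v+1$, where $v$ is the $(t+1)$st smallest value of $Q$ in column $j$.

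After each change we recompute $Q$ and $t$, and we abandon the trial if $t<0$ or some $l_j>h_j$. Each endpoint moves strictly in one direction through at most $n$ new values. Hence the phase ends after at most $2nd$ changes.

The second phase uses the final box $R$, for which $\eta_j\le\eta$. It trims each part $Q_\sigma$, obtaining a set $S_\sigma$. It also trims the set $E_\sigma$ of all genes in the enlarged box whose $j$th side is

$$[c_j-2\eta,\;c_j+1+\eta]\ \text{ if }\sigma_j=+,\qquad [c_j-1-\eta,\;c_j+2\eta]\ \text{ if }\sigma_j=-.$$

The algorithm returns the largest smooth set found in any trial. There are $n^2M^d$ trials, each taking time $2^d\,\mathrm{poly}$, which gives the time bound.

Consider a trial with the correct value of $K$ and a cell containing $\gamma$. The rules preserve the property $\gamma\in R$. Indeed, while it holds, exactly $t$ genes of $Q$ lie outside $O$, so any $t+1$ genes of $Q$ include a gene of $O$. Hence $v\le\gamma_j+1$ in the first rule and $v\ge\gamma_j-1$ in the second. The trial is therefore not abandoned.

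Call a pair $(i,j)$ with $i\in Q$ *extreme* if $a_{ij}>l_j+1$ or $a_{ij}<h_j-1$. At the end of the first phase,

$$|Q|=K+t,\qquad\text{and there are at most } 2dt \text{ extreme pairs.}\tag{1}$$

Put $r=K/2^d$, and suppose that every set produced in this trial has size less than $r$. The enlarged boxes have side $1+3\eta$, and $(1-3\eta)^d\ge1-3\eta d=9/10$. By Lemma 3.1,

$$|Q_\sigma|\le|E_\sigma|<\tfrac{10}{9}r\qquad\text{for all }\sigma.\tag{2}$$

Call $\sigma$ *poor* if $|S_\sigma|\le 3r/4$, and let $P$ be the number of poor vectors. A step in column $j$ during the trimming of a part $Q_\sigma$ is *inner* if it is anchored at $c_j$, and *outer* otherwise.

**FACT.** *Over all parts, outer steps delete at most $t$ genes and inner steps delete at most $2Pr/27$ genes.*

PROOF. Consider an outer step in column $j$, applied to $S\subseteq Q_\sigma$. If $\sigma_j=+$, then by Lemma 3.1(ii) more than half of the genes of $S$ satisfy

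$$a_{ij}>h_j+1-2\eta_j=l_j+1 .$$

If $\sigma_j=-$, more than half satisfy $a_{ij}<h_j-1$. By Lemma 3.1(i), the number of genes deleted is less than $2\eta$ times the number of extreme pairs $(i,j)$ with $i\in S$. The parts are disjoint and each has at most one step per column, so no pair is counted twice. By (1), outer steps delete at most $4\eta dt\le t$ genes.

Now consider an inner step in column $j$, applied to $S\subseteq Q_\sigma$. Let $\sigma'$ be $\sigma$ with its $j$th sign reversed. We claim that $\sigma$ or $\sigma'$ is poor. If $\sigma$ is not poor, then $|S|\ge|S_\sigma|>3r/4$. By Lemma 3.1(ii), more than $3r/8$ genes of $S$ satisfy $|a_{ij}-c_j|<2\eta$. These genes belong to $E_{\sigma'}-Q_{\sigma'}$. Hence, by (2),

$$|S_{\sigma'}|\le|Q_{\sigma'}|<\tfrac{10}{9}r-\tfrac38r=\tfrac{53}{72}r<\tfrac34r,$$

which proves the claim. Each poor vector plays the role of $\sigma$ or $\sigma'$ in at most $2d$ steps, so there are at most $2dP$ inner steps. By (2), they delete at most $2dP\cdot\eta\cdot10r/9=2Pr/27$ genes. □

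By (1), the fact and the definition of $P$,

$$K-\tfrac{2}{27}Pr\;\le\;\sum_\sigma|S_\sigma|\;\le\;K-\tfrac14Pr .$$

Thus $P=0$ and $\sum_\sigma|S_\sigma|=K=2^dr$. This contradicts the assumption that every $|S_\sigma|<r$. The output therefore has size at least $K/2^d\ge k/2^d$. □

**3.3. An Additive Improvement.** For a fixed number of conditions, the guarantee can be raised by any constant.

**THEOREM 3.3.** *For all fixed positive integers $d$ and $g$, a smooth set of size at least $\min\{k,\;k/2^d+g\}$ can be found in polynomial time.*

PROOF. Consider the at most $n^d$ cubes $\prod_j[v_j,v_j+2]$ in which each $v_j$ is an entry of column $j$. For each cube, list the sets of genes in its $2^d$ unit subcubes. List also every set obtained from the genes in the cube by deleting fewer than $g2^d$ of them. Return a largest smooth set on the list, which has polynomial length.

Let $I$ be an optimal set. The cube with $v_j=\min_{i\in I}a_{ij}$ contains $I$. If it holds fewer than $k+g2^d$ genes, then $I$ is on the list. Otherwise one of its unit subcubes holds at least $k/2^d+g$ genes, and these form a smooth set by observation (a). □

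## 4. Inapproximability Results

**4.1. Signed Matrices.** Suppose that each gene $i$ has a *sign vector* $(s_{i1},\dots,s_{id})\in\{1,-1\}^d$ and integer *weights* $w_{ij}$ with $0\le w_{ij}\le W$, where $W\ge1$. These data define the instance

$$\varepsilon=3nW,\qquad a_{ij}=s_{ij}(\varepsilon-w_{ij}).\tag{3}$$

Fix a column $j$ and a non-empty set $I$ of genes. The two *sides* of $I$ are $I^+=\{i\in I\mid s_{ij}=1\}$ and $I^-=I-I^+$. The column *splits* $I$ if both sides are non-empty. Put

$$\Delta=\sum_{i\in I}s_{ij}w_{ij}.$$

**LEMMA 4.1.** *If column $j$ does not split $I$, then $I$ is smooth in column $j$. If it splits $I$, then $I$ is smooth in column $j$ if and only if $|I^+|=|I^-|$ and*

$$s_{ij}\Delta\le|I|\,w_{ij}\qquad\text{for every } i\in I.\tag{4}$$

PROOF. The first statement follows from observation (a), since $W\le\varepsilon$. Suppose that the column splits $I$. Its mean over $I$ is

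$$\mu=\frac{(|I^+|-|I^-|)\varepsilon-\Delta}{|I|},\qquad\text{where }|\Delta|\le|I|W .$$

If $|I^+|>|I^-|$, then $\mu\ge\varepsilon/n-W=2W$. A gene of $I^-$ has value at most $-\varepsilon+W$, so it deviates from $\mu$ by more than $\varepsilon$. The case $|I^+|<|I^-|$ is symmetric. If the sides have equal size, then

$$s_{ij}(a_{ij}-\mu)=\varepsilon-w_{ij}+s_{ij}\Delta/|I| .$$

This number is positive, and it is at most $\varepsilon$ exactly when the inequality in (4) holds for $i$. □

**4.2. The Reduction.** We reduce from the following NP-complete problem [6], [8].

**SUBSET SUM**

*Instance:* Positive integers $b_1,\dots,b_m$ with sum $B$, and an integer $T$ with $0<T<B$.

*Question:* Is there a set $D\subseteq\{1,\dots,m\}$ with $\sum_{i\in D}b_i=T$?

**THEOREM 4.1.** *Let a SUBSET SUM instance and integers $d\ge1$, $q\ge2$ be given, and put $n=q2^d$. Suppose that $q\ge2m$ or $n\ge32(m+1)^3$. In time polynomial in $n$ and the length of the instance, one can construct an $n\times d$ integer matrix $A$ and a number $\varepsilon$ with the following properties.*

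(i) *If the instance has no solution, then $k(A,\varepsilon)=q$.*

(ii) *If it has a solution $D$, then $k(A,\varepsilon)\ge n-2m$. If in addition $q\ge2m$, then $k(A,\varepsilon)\ge n-2|D|$.*

PROOF. We use two constructions, according to the size of $q$. We first describe what they share.

The matrix has the form (3), with $W$ the largest weight used. Each of the $2^d$ sign vectors is given to exactly $q$ genes. Write $\mathbf 1=(1,\dots,1)$. One gene $z$ with sign vector $-\mathbf 1$ is distinguished. Some or all of the other genes are arranged in disjoint *units*, numbered $1,\dots,N$. A unit consists of one gene, or of two genes with the same sign vector. Let $s_j(u)$ be the sign of unit $u$ in column $j$. Unit $N$ consists of a single gene $f$ with sign vector $\mathbf 1$.

Let $L=3n$ and $H=L^{N+1}$. Each weight is a *base weight*, possibly increased by a *surcharge*. A gene in unit $u$ has base weight $L^u$ in every column. The base weight of $z$ in column $j$ is

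$$\sum_{u=1}^N s_j(u)L^u\;\ge\;(L-2)L^{N-1}.\tag{5}$$

All other genes have base weight 0. Since $L\ge12$, the base weights in a column add up to at most $3\sum_uL^u<4L^N$.

Certain columns are *testing columns*. In a testing column, $z$ has surcharge $H(B-T)$, and $m$ genes of sign $+1$, all different from $f$, have surcharges $Hb_1,\dots,Hb_m$. There are no other surcharges. In both constructions, a gene of sign $+1$ in a column either belongs to a unit or has a surcharge in that column.

**FACT.** *Suppose that the SUBSET SUM instance has no solution. Let $I$ be a smooth set of at least three genes, and let column $j$ split $I$. Then each side of $I$ has at least two genes, and one of the following holds.*

(A) *Column $j$ is a testing column, and every gene of $I^+$ has a surcharge in it.*

(B) *Column $j$ is not a testing column, and $z,f\in I$.*

(C) *We have $|I|=4$ and $z\notin I$, no gene of $I$ has a surcharge in column $j$, and the highest-numbered unit meeting $I$ has two genes, which form one side of $I$.*

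PROOF. By Lemma 4.1 the two sides have equal size, which is therefore at least 2. Write $\Delta=H\theta+\Lambda$, where $H\theta$ is the contribution of the surcharges and $\Lambda$ is that of the base weights. Then $\theta$ is an integer and $|\Lambda|<4L^N$. A gene other than $z$ that has no surcharge has weight at most $L^N$.

If $\theta\ge1$, then $\Delta>(3n-4)L^N\ge nL^N$. By (4), every gene of $I^+$ has a surcharge, so (A) holds.

If $\theta\le-1$, then likewise $-\Delta>nL^N$. The side $I^-$ contains a gene other than $z$. This gene has no surcharge and violates (4), so this case does not occur.

Let $\theta=0$. If $j$ is a testing column, then $z\notin I$. Otherwise the numbers $b_i$ carried by genes of $I$ would add up to $B-T$, and the remaining numbers would form a solution. With $z\notin I$, the equation $\theta=0$ shows that no gene of $I$ has a surcharge. Thus, whether or not $j$ is a testing column, only base weights occur on $I$.

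Suppose that $z\in I$, so that $j$ is not a testing column. If $f\notin I$, then every gene of $I-\{z\}$ has weight at most $L^{N-1}$. By (5),

$$-\Delta\ge(L-2)L^{N-1}-(n-1)L^{N-1}>nL^{N-1},$$

and a gene of $I^--\{z\}$ violates (4). Hence $f\in I$, and (B) holds.

Suppose finally that $z\notin I$. The genes of $I^+$ belong to units. Let $u$ be the highest-numbered unit meeting $I$. All genes of $I$ outside this unit have weight at most $L^{u-1}$, so

$$s_j(u)\Delta\ge L^u-nL^{u-1}>nL^{u-1}.$$

By (4), the side of sign $s_j(u)$ contains only genes of unit $u$. As that side has at least two genes, (C) holds. □

The $q$ genes with a common sign vector form a smooth set, and a set that no column splits has at most $q$ genes. To prove (i), it therefore suffices to show that a smooth set split by some column has at most $q$ genes.

*Case 1: $q\ge2m$.* Choose genes $x_1,\dots,x_m$ other than $f$ with sign vector $\mathbf 1$, and genes $y_1,\dots,y_m$ other than $z$ with sign vector $-\mathbf 1$. This is possible because $q\ge m+1$. Every gene other than $z$, the $x_i$ and the $y_i$ forms a unit by itself. All columns are testing columns, and $x_i$ has surcharge $Hb_i$.

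Suppose that $D$ is a solution, and let $I$ consist of all genes except the $x_i$ and $y_i$ with $i\in D$. In every column the two sides of $I$ have equal size. The base weights cancel in $\Delta$ by the choice of the base weight of $z$. The surcharges cancel because $\sum_{i\notin D}b_i=B-T$. Hence $\Delta=0$, and by Lemma 4.1 the set $I$ is smooth. Its size is $n-2|D|$.

Suppose that there is no solution. Alternatives (B) and (C) cannot occur, since all columns are testing columns and all units are single genes. So a smooth set $I$ of at least three genes that is split by a column satisfies (A) in that column. Then $|I|=2|I^+|\le2m\le q$.

*Case 2: $q<2m$.* Now $n\ge32(m+1)^3$, so $2^d>16(m+1)^2$. Let $\ell$ be the least integer with $2^{\ell-1}\ge m+1$. Then $2^\ell<4(m+1)$, and hence $d>2\ell$.

Choose distinct vectors $v_1,\dots,v_m\in\{1,-1\}^\ell$, each with first coordinate 1 and none equal to the all-ones vector. Put

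$$\tau_i=(v_i,v_i,1,\dots,1)\in\{1,-1\}^d .$$

The testing columns are $1,\dots,\ell$. None of the $2m$ vectors $\pm\tau_i$ equals $\pm\mathbf 1$. Any two of them differ both in a testing column and in a non-testing column.

For each of these $2m$ vectors $\tau$, choose two genes $x_\tau,y_\tau$ with sign vector $\tau$. They form a unit, which we call a *pair*. The pairs receive the numbers $1,\dots,2m$. Every remaining gene other than $z$ forms a unit by itself. In a testing column, exactly one of $x_{\tau_i}$ and $x_{-\tau_i}$ has sign $+1$, and that gene receives the surcharge $Hb_i$.

Suppose that $D$ is a solution. Obtain $I$ by deleting $x_{\tau_i}$ and $x_{-\tau_i}$ for $i\in D$, and $y_{\tau_i}$ and $y_{-\tau_i}$ for $i\notin D$. The deleted sign vectors add up to zero, so the sides of $I$ have equal size in every column. The set $I$ contains $z$ and exactly one gene from each unit, so the base weights cancel. The surcharges cancel as in Case 1. Thus $I$ is a smooth set of size $n-2m$.

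Suppose that there is no solution, and let $I$ be a smooth set of at least three genes that is split by some column. We derive a contradiction.

First, (B) holds in no column that splits $I$. Otherwise $z,f\in I$, so the testing column 1 splits $I$. In column 1, (A) fails because $f$ has no surcharge, (B) fails because it is a testing column, and (C) fails because $z\in I$. This contradicts the fact.

Second, (C) holds in no column that splits $I$. Otherwise $I$ consists of a pair and two genes from lower-numbered units, and those units are also pairs. Every column either leaves $I$ unsplit or splits it evenly. The two genes of the first pair agree in every column, so the other two genes do as well. They therefore form a second pair. Some testing column separates the two pairs, and in it $I^+=\{x_\tau,y_\tau\}$ for some $\tau$. There (A) fails because $y_\tau$ has no surcharge, (B) fails because it is a testing column, and (C) fails because $x_\tau$ has a surcharge. This again contradicts the fact.

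Hence (A) holds in every column that splits $I$. In particular, only testing columns split $I$. But in such a column $I^+$ contains two genes with surcharges. They belong to different pairs, so they differ in a non-testing column, which then splits $I$. This contradiction shows that a smooth set split by some column has at most $2\le q$ genes. □

**4.3. Consequences.** We first match the ratios of Theorem 3.2 and observation (c).

**THEOREM 4.2.** *Fix $\delta>0$.*

(i) *Let $d(n)\ge1$ be a polynomially bounded integer function that is computable in time polynomial in $n$. Unless $\mathrm{NP}=\mathrm{P}$, no polynomial-time algorithm has ratio*

$$(1+\delta)\max\{2^{-d(n)},\,2/n\}$$

*on $n\times d(n)$ matrices for all sufficiently large $n$.*

(ii) *If $\delta<1$, then for matrices with $d=\log_2n-1$ it is NP-hard to distinguish $k=2$ from $k\ge n-n^\delta$.*

PROOF. (i) Given a SUBSET SUM instance, choose a sufficiently large power of two $n=O(m^3)$ with $n\ge32(m+1)^3$ and $(1+\delta)(n-2m)>n$. Let

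$$d'=\min\{d(n),\log_2n-1\},\qquad q=n/2^{d'} .$$

Apply Theorem 4.1 with $d'$ and $q$, and append $d(n)-d'$ zero columns. The assumed ratio equals $(1+\delta)q/n$. If the instance has a solution, the algorithm returns at least $(1+\delta)q(n-2m)/n>q$ genes. Otherwise it returns at most $q$ genes. It therefore decides SUBSET SUM.

(ii) Apply Theorem 4.1 with $q=2$, taking for $n$ the least power of two with $n\ge32(m+1)^3$, $n^\delta\ge2m$ and $n-n^\delta>2$. □

Next we show that the constant in Theorem 3.3 cannot be replaced by a growing function. We use a result of Downey and Fellows [5] on SIZED SUBSET SUM: given positive integers $b_1,\dots,b_m,T,p$, deciding whether exactly $p$ of the $b_i$ add up to $T$ is W[1]-hard with parameter $p$.

**THEOREM 4.3.** *Fix $d\ge1$. Suppose that a polynomial-time algorithm finds, in every matrix with $d$ columns, a smooth set of size at least $\min\{k,\;k/2^d+g(k)\}$.*

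(i) *If $g(k)=k^\delta$ for a constant $\delta>0$, then $\mathrm{NP}=\mathrm{P}$.*

(ii) *If $g:\mathbb N\to\mathbb N$ is computable, non-decreasing and unbounded, then $\mathrm{W}[1]=\mathrm{FPT}$.*

PROOF. Consider a SUBSET SUM instance in which every solution has at most $p$ elements, where $p<m$. Choose $q\ge2m$ with $g(q)>p$, and apply Theorem 4.1. If there is no solution, then $k=q$. If there is one, then $k\ge q2^d-2p>q$ and

$$k/2^d+g(k)\ge q-p+g(q)>q .$$

So the algorithm returns more than $q$ genes exactly when a solution exists.

(i) Since $T<B$, we may take $p=m-1$ for any instance. With $q=(2m)^{\lceil1/\delta\rceil}$, the whole procedure takes polynomial time.

(ii) Take a SIZED SUBSET SUM instance. We may assume that $p<m$ and $T\le B$. Replace each $b_i$ by $b_i+B+1$, and $T$ by $T+p(B+1)$. The solutions of the resulting SUBSET SUM instance are exactly the $p$-element solutions of the original one. Let $q_0(p)$ be the least integer with $g(q_0(p))>p$, and take $q=\max\{2m,q_0(p)\}$. Since $q_0$ is computable, the running time is bounded by a computable function of $p$ times a polynomial in the input length. □

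REMARKS. The entries in Theorem 4.1 have polynomially many bits. For fixed $d$, large entries are unavoidable unless $\mathrm{NP}=\mathrm{P}$. Indeed, suppose that the entries are integers of absolute value at most $U$. We can try every cluster size and every vector of column sums. These determine the mean, and hence the admissible genes. The usual dynamic program for SUBSET SUM then decides whether admissible genes realize that size and those sums. This solves the problem exactly in time $(nU)^{O(d)}\,\mathrm{poly}$.

**4.4. Two-Valued Matrices.** With polynomially many conditions, the gap of Theorem 4.2(ii) needs no large numbers.

**THEOREM 4.4.** *Fix $0<\delta<1$. For matrices with entries $\pm1$ and $O(n^4)$ columns, and with $\varepsilon=1$, it is NP-hard to distinguish $k=2$ from $k\ge n-n^\delta$.*

PROOF. For such a matrix, a set $I$ is smooth in a column if and only if the column is constant on $I$ or has sum zero over $I$. In particular, every set of two genes is smooth.

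We reduce from EXACT COVER, which is NP-complete [8]. Given distinct subsets $C_1,\dots,C_m$ of a finite set $V$, it asks whether some of them partition $V$. Let $n$ be the least even integer with $n\ge2m+4$, $n\ge|V|$, $n^\delta\ge2m$ and $n-n^\delta>2$. Divide $n$ genes into *blocks* $P_1,\dots,P_m$ of size 2 and a block $R$ of even size $n-2m\ge4$. There are two kinds of columns.

- Let $(u,v,x,y)$ be any quadruple of distinct genes with $u$ and $v$ in the same block. Take a column with sum zero on every block in which $u,x$ have value 1 and $v,y$ have value $-1$. Such a column exists, because no block of size 2 is prescribed two equal values, and $R$ is prescribed each value at most twice. Take also the column obtained from it by exchanging the values of $u$ and $v$.
- For each $e\in V$, take a column with sum $-2$ on $R$. On $P_i$ it has values $1,1$ if $e\in C_i$, and $1,-1$ otherwise. Since $|R|\ge4$, this column is not constant on $R$.

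If an exact cover exists, let $I$ be the union of $R$ and the blocks $P_i$ of the sets in the cover. Every column has sum zero over $I$, so $k\ge n-2m\ge n-n^\delta$.

Conversely, let $I$ be smooth with $|I|\ge3$. Suppose that a block contains genes $u\in I$ and $v\notin I$, and choose distinct $x,y\in I-\{u\}$. Neither of the two columns of $(u,v,x,y)$ is constant on $I$, and their sums over $I$ differ by 2. They cannot both be zero. Hence $I$ is a union of blocks.

If $R\not\subseteq I$, then $I$ contains two blocks $P_i$ and $P_{i'}$. Choose $e$ in exactly one of $C_i$ and $C_{i'}$. The column of $e$ is not constant on $I$ and has positive sum over $I$, a contradiction. Thus $R\subseteq I$, and the column of every $e\in V$ must have sum zero over $I$. This says that each $e$ lies in exactly one $C_i$ with $P_i\subseteq I$, so these sets form an exact cover. □

## 5. Conclusion

Assume that $\mathrm{NP}\ne\mathrm{P}$, and let $d=d(n)$ be as in Theorem 4.2. The ratio $\max\{2^{-d},2/n\}$ cannot be improved in polynomial time by any constant factor greater than 1. It is attained in polynomial time when $d=O(\log n/\log\log n)$ and when $d\ge\log_2n-1$. The threshold $\frac12$ of [11] is the case $d=1$. For fixed $d$, Theorems 3.3 and 4.3 also determine the possible additive gain, provided that $\mathrm{W}[1]\ne\mathrm{FPT}$.

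A gap remains for $d$ between these two ranges. There our polynomial-time guarantee is $(2+\delta)^{-d}$, which identifies 2 as the correct base, while Theorem 3.2 attains exactly $2^{-d}$ in time $n^{O(\log\log n)}\,\mathrm{poly}$. We do not know whether the exact ratio $2^{-d}$ can be attained in polynomial time in this range.
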